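# Stable Web Communities in Digraphs: A Sharp Threshold at One Quarter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The communities of Chan, Al-Bashabsheh, Tam and Zhao form a hierarchy of linear size, and none of them can be improved by adding or by removing vertices. We determine how far this guarantee can be relaxed, so as to admit more web communities, before the output becomes too large. Call a set $k$-stable if the guarantee holds for changes of at most $k$ of the $n$ vertices. For any submodular cost and $k\ge(\frac14+\epsilon)n$, the $k$-stable sets for all size penalties together fit into $O(\epsilon^{-2})$ hierarchies. For $k\le(\frac14-\epsilon)n$ and all large $n$, we construct unweighted digraphs with $2^{n^{c}}$ web communities that are $k$-stable, where $c>0$ depends only on $\epsilon$. The threshold is also $\frac14$ for weighted undirected graphs whenever the cost rewards internal connections. For the undirected cut alone, we place it between $\frac16$ and $\frac14$.**

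## I. Introduction

A method of graph clustering has to decide how many communities to report. A permissive definition captures more of the groups present in a network, but it is of little use if those groups cannot be listed. Web communities [1], [2] are the standard example. They only ask each member to be tied more strongly to the inside than to the outside, and a graph can have exponentially many of them.

Chan, Al-Bashabsheh, Tam and Zhao [3] extended web communities to digraphs and obtained a short list by minimizing a submodular cost plus a size penalty. Their communities form a hierarchy and come with two guarantees. The first concerns adding or removing a single vertex, and provides the link to web communities. The second concerns adding or removing any number of vertices.

The second guarantee is demanding, however. It excludes a group that resists every moderate change if one drastic change improves it. One would like to report all the groups that resist changes of up to $k$ vertices, for as small a $k$ as possible, while keeping the output short.

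We show that the limit for digraphs is $k=n/4$. At any larger constant fraction of $n$, a constant number of hierarchies suffices, so the linear storage of [3] is retained. At any smaller constant fraction, there can be $2^{n^{\Omega(1)}}$ such groups, and no shorter list even approximates them. The upper bound combines the uncrossing argument of [3] with Plotkin's bound [4]. The main result is the lower bound. It turns the codewords of a code with expanding parity checks [6]–[8] into local minima of a cut function, with essentially the largest radius that Plotkin's bound permits. These results concern the size of the output, and we do not give an algorithm for finding stable sets.

Section II recalls the formulation of [3], and Section III relaxes it. Sections IV and V treat the two sides of the threshold. Appendix A compares the results with earlier work, and Appendices B and C contain the remaining proofs and calculations.

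## II. Preliminaries

Consider a loopless digraph with non-negative weights on a set $V$ of $n$ vertices. Let $w(B,C)$ be the total weight of the arcs from $B$ to $C$, and let $d_i:=w(V,i)$ be the in-degree of $i$. An undirected edge is a pair of opposite arcs of equal weight. A digraph is *unweighted* if every weight is $0$ or $1$.

**Definition 1** ([3]) A non-empty set $C\subseteq V$ is a *web community* if $w(i,C)>w(V\setminus C,i)$ for every $i\in C$. □

Write $g(C):=w(V\setminus C,C)$ for the incut function. For $\beta\in[0,1]$ and $\alpha\in\mathbb R$, the cost and objective of [3] are

$$f(C):=(1-\beta)g(C)-\beta w(C,C)=g(C)-\beta\sum_{i\in C}d_i,\tag{1a}$$

$$f_\alpha(C):=f(C)+\alpha|C|.\tag{1b}$$

The cost is submodular: for a fixed $D$, the increment $f(B\cup D)-f(B)$ does not increase as $B\subseteq V\setminus D$ grows.

Fix $\beta$. A *community* is a set of at least two vertices that, for some $\alpha$, is an inclusion-wise minimal minimizer of $f_\alpha$ over the non-empty sets. By [3, Theorem 1], the communities form a *hierarchy*, i.e., a family of sets of size at least two, any two of which are nested or disjoint. A hierarchy has at most $n-1$ members and can be stored as a dendrogram in linear space.

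## III. A relaxed formulation

The following definition limits the size of the changes that a set has to withstand. It applies to any submodular $f$.

**Definition 2** For real $k\ge1$, a set $C\subseteq V$ with $|C|\ge2$ is *$k$-stable at $\alpha$* if

$$f_\alpha(C)<f_\alpha(B)\quad\text{whenever }\emptyset\ne B\subsetneq C,\ |C\setminus B|\le k,\tag{2a}$$

$$f_\alpha(C)\le f_\alpha(A)\quad\text{whenever }C\subsetneq A\subseteq V,\ |A\setminus C|\le k.\tag{2b}$$

The family of sets that are $k$-stable at some $\alpha$ is denoted by $\mathcal C_k$. □

Theorem 2 of [3] says that every community belongs to $\mathcal C_n$, while Proposition 1 of [3] uses only $k=1$. The families $\mathcal C_n\subseteq\dots\subseteq\mathcal C_1$ therefore interpolate between the two guarantees. For $i\in C$ we have

$$g(C\setminus\{i\})-g(C)=w(i,C)-w(V\setminus C,i),\tag{3}$$

so for $\beta=0$, a set that is $k$-stable at some $\alpha\ge0$ is a web community.

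**Example 1** Take $\beta=0$ and the perfect matching of [3, Example 2]. All $2^{n/2}-1$ non-empty unions of matched pairs are $1$-stable at $\alpha=0$. However, no union of two or more pairs, other than $V$, is $2$-stable, because dropping a pair and adding a pair change $f_\alpha$ by opposite amounts. □

This example might suggest that a small $k$ is enough to keep $\mathcal C_k$ short. The next one shows that even a large $k$ admits sets that [3] does not return.

**Example 2** Take $\alpha=\beta=0$ and the hypercube with $n\ge8$ vertices. A subset $D$ of a half-cube has at least $2|D|(1-2|D|/n)$ edges to the rest of that half-cube, and exactly $|D|$ edges to the opposite one. Moving $D$ across therefore increases the cut if $0<|D|<n/4$, so every half-cube is $k$-stable for $k<n/4$. None is a community, since by symmetry all of them would be, and they do not form a hierarchy. □

## IV. Hierarchies above the threshold

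The argument behind [3, Theorem 1] still applies to stable sets that are close to each other.

**Proposition 1** *Let $f$ be submodular. Suppose $C$ is $k$-stable at $\alpha$ and $C'$ is $k$-stable at $\alpha'\le\alpha$. If $C\cap C'\neq\emptyset$ and $C\not\subseteq C'$, then $|C\setminus C'|>k$.* □

PROOF Let $D:=C\setminus C'$. If $|D|\le k$, then (2a) for $C$ and (2b) for $C'$ give

$$f(C)-f(C\cap C')<-\alpha|D|\le-\alpha'|D|\le f(C'\cup D)-f(C'),$$

which contradicts submodularity. ■

Consequently, two members of $\mathcal C_k$ that are neither nested nor disjoint satisfy

$$\max\{|C\setminus C'|,\ |C'\setminus C|\}>k.\tag{4}$$

This is the condition for a binary code to correct $k$ errors on the Z-channel [5], and it leads to the following bound.

**Theorem 1** *Let $f$ be submodular and $\epsilon>0$. If $k\ge(\frac14+\epsilon)n$, then $\mathcal C_k$ is a union of at most*

$$1+\Big\lceil\frac1\epsilon\Big\rceil\Big(1+\frac1{2\epsilon}\Big)$$

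*hierarchies. If $k\ge n/4$, then $|\mathcal C_k|\le n(n+2)$.* □

For general submodular costs, there is a simple converse.

**Proposition 2** *If a family of sets of size at least two satisfies (4) for every two distinct members, then it is contained in $\mathcal C_k$ for some submodular $f$.* □

By the Gilbert–Varshamov bound, a submodular cost can thus have $2^{\Omega(n)}$ stable sets when $k\le(\frac14-\epsilon)n$. However, the cost in Proposition 2 spends a separate term on each set, whereas a digraph has fewer than $n^2$ weights. The proposition therefore leaves open whether (1) has a lower threshold.

## V. Web communities below the threshold

Our main result is that the threshold for digraphs is no lower.

**Theorem 2** *For every $\epsilon\in(0,\frac16)$ there is $c>0$ such that the following hold for all sufficiently large $n$.*

1) *Let $k=(\frac14-\epsilon)n$. Some unweighted digraph on $n$ vertices, all of the same in-degree $d$, has at least $2^{n^c}$ web communities that are $k$-stable at $\alpha=\beta d$ for every $\beta\in[0,1]$.*
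2) *Let $k=(\frac14-\epsilon)n$ and $\beta\in(0,1]$. Some weighted undirected graph on $n$ vertices has at least $2^{n^c}$ web communities that are $k$-stable at a common $\alpha>0$.*
3) *If $n$ is even and $k=(\frac16-\epsilon)n$, then the conclusion of 1) holds for an unweighted regular undirected graph.*

*In each case, (2b) also holds strictly.* □

**Corollary 1** *Fix $\beta\in[0,1]$ and $\tau\in(0,1)$. The maximum of $|\mathcal C_{\tau n}|$ over digraphs on $n$ vertices is*

$$\begin{cases}O(n),&\tau>1/4,\\ O(n^2),&\tau=1/4,\\ \text{at least }2^{n^{\Omega(1)}},&\tau<1/4.\end{cases}$$

*The lower bound also applies to any list that contains, for each $C\in\mathcal C_{\tau n}$, a set differing from $C$ in at most $\tau n$ vertices.* □

The construction has three steps. We choose a code, express its parity checks by a cut function, and then enlarge the nodes into blocks of vertices.

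### A. Mixing parity checks

**Definition 3** An *$r$-system* consists of a set $X$ of $N$ *positions* and a non-empty multiset of $r$-subsets of $X$, called *checks*. A *codeword* is a vector $x\in\mathbb F_2^X$ that sums to zero on every check. The system is *$\lambda$-mixing* if, for every $H\subseteq X$,

$$\mathbb E[z]=rh\qquad\text{and}\qquad\mathbb E[z(z-1)]\le r(r-1)h(h+\lambda),\tag{5}$$

where $h:=|H|/N$ and $z:=|T\cap H|$ for a uniformly random check $T$. □

Subtracting the second relation in (5) from the first gives

$$\mathbb E[z(2-z)]>0\qquad\text{whenever }0<h<\frac1{r-1}-\lambda.\tag{6}$$

**Proposition 3** *For $r\in\{3,4\}$ and $\lambda>0$, there is $c'>0$ such that, for all sufficiently large $m$, some $\lambda$-mixing $r$-system has at most $m$ checks and at least $2^{m^{c'}}$ codewords.* □

For $r=3$, such systems correspond to two-dimensional Cayley expanders over $\mathbb F_2$-vector spaces [6], and their existence with length polynomial in the dimension is due to Mao [8]. We include a direct proof because we also need $r=4$ and every large $m$.

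### B. From checks to cuts

In view of (6), we look for a cut function that charges a check at least a fixed positive multiple of $z(2-z)$ when $z$ of its positions are disturbed.

Represent each position $p$ by two *literals* $(p,0)$ and $(p,1)$. A *pattern* of a check $T$ is a set of literals $\{(p,y_p):p\in T\}$ with $y\in\mathbb F_2^T$. It is even or odd according to the parity of $y$.

**Definition 4** The *base digraph* of an $r$-system has the literals as nodes, together with eight *auxiliary nodes* for each check.

- For $r=3$, there is one auxiliary node for each pattern. If the pattern is even, each of its literals has an arc of weight $3$ to that node and an arc of weight $1$ from it. If the pattern is odd, the two weights are exchanged.
- For $r=4$, there is one auxiliary node for each odd pattern. It is joined to the four literals of the pattern by undirected edges of weight $1$.

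The incut function of the base digraph is denoted by $g_0$. □

For a codeword $x$, let $S_x$ contain exactly the literals $(p,x_p)$, and place each auxiliary node on the side that makes $g_0$ smaller. Appendix C shows that there are no ties.

**Proposition 4** *Let $x$ be a codeword of a $\lambda$-mixing $r$-system with $r\in\{3,4\}$. Let $S$ be a proper subset or a proper superset of $S_x$. If the two sets differ in fewer than $(\frac1{r-1}-\lambda)N$ literals, then $g_0(S)>g_0(S_x)$.* □

PROOF Let $H$ be the set of positions where $S$ and $S_x$ differ in a literal. Its size is the number of differing literals. If $H$ is empty, then only auxiliary nodes have moved, each to its strictly more expensive side.

Otherwise, consider a check with $z$ positions in $H$. By Appendix C, the least possible contribution of its auxiliary nodes to $g_0(S)$ is as follows.

| | $z=0$ | $z=1$ | $z=2$ | $z=3$ | $z=4$ |
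|---|---|---|---|---|---|
| $r=3$ | 6 | 9 | 6 | 0 | |
| $r=4$ | 8 | 10 | 8 | 4 | 0 |

Their contribution to $g_0(S_x)$ is the entry for $z=0$. The increase is therefore at least $3z(2-z)$ for $r=3$, and at least $2z(2-z)$ for $r=4$. Its sum over the checks is positive by (6). ■

### C. From nodes to blocks

For $r=3$, Proposition 4 tolerates a change in almost a quarter of the $2N$ literals, together with any number of auxiliary nodes. For $r=4$, the fraction is almost a sixth. To obtain Theorem 2, we replace every node by a block of vertices that is never worth splitting, and give almost all the vertices to the literal blocks. Arcs inside the blocks adjust the degrees so that the linear terms in (1) take the required values. The details are in Appendix B.

Two questions remain open. We do not know whether $2^{n^c}$ can be raised to $2^{\Omega(n)}$ for digraphs just below the threshold. For undirected graphs with $\beta=0$, Theorems 1 and 2 only place the threshold in $[\frac16,\frac14]$.

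## References

[1] G. W. Flake, S. Lawrence, and C. L. Giles, "Efficient identification of web communities," in *Proc. ACM SIGKDD*, 2000, pp. 150–160.

[2] G. W. Flake, R. E. Tarjan, and K. Tsioutsiouliklis, "Graph clustering and minimum cut trees," *Internet Mathematics*, vol. 1, no. 4, pp. 385–408, 2004.

[3] C. Chan, A. Al-Bashabsheh, D. S. H. Tam, and C. Zhao, "Finding better web communities in digraphs via max-flow min-cut," in *Proc. IEEE ISIT*, 2019.

[4] M. Plotkin, "Binary codes with specified minimum distance," *IRE Transactions on Information Theory*, vol. 6, pp. 445–450, 1960.

[5] N. Polyanskii and Y. Zhang, "Codes for the Z-channel," arXiv:2105.01427.

[6] L. Golowich, "From Grassmannian to simplicial high-dimensional expanders," arXiv:2305.02512.

[7] Y. Dikstein, S. Liu, and A. Wigderson, "Sparser abelian high dimensional expanders," arXiv:2411.08839.

[8] S. Mao, "Abelian Cayley high-dimensional expanders with polylogarithmic degree," arXiv:2609.08937.

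[9] M. Hamann, T. Hartmann, and D. Wagner, "Hierarchies of predominantly connected communities," arXiv:1305.0757.

[10] C. Borgs, J. Chayes, A. Marple, and S.-H. Teng, "Fixed-points of social choice: An axiomatic approach to network communities," arXiv:1410.5152.

[11] Y. Dandi, D. Gamarnik, and L. Zdeborová, "Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality," arXiv:2305.03591.

[12] C. M. Newman and D. L. Stein, "Metastable states in spin glasses and disordered ferromagnets," arXiv:cond-mat/9908455.

[13] C. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," arXiv:1411.4625.

[14] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019.

[15] B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky, and V. Khemani, "Expansion creates spin-glass order in finite-connectivity models: A rigorous and intuitive approach from the theory of LDPC codes," arXiv:2507.13342.

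[16] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *Journal of Number Theory*, vol. 61, pp. 248–273, 1996.

[17] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

## Appendix A: Comparison with other formulations

The two ends of Definition 2 are familiar for undirected graphs. Web communities impose a condition on single vertices, and extreme sets impose it on all proper subsets. Both are discussed, together with cut-clusters, in [9]. Other notions of stability strengthen the condition on individual members, for example by requiring a margin [10], [11]. We are not aware of an earlier threshold in the number of vertices that may move together.

The sets in Theorem 2 also resist simultaneous additions and removals. Indeed, submodularity gives

$$f_\alpha(S)\ge f_\alpha(S\cup C)+f_\alpha(S\cap C)-f_\alpha(C),$$

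so each such $C$ is the unique minimizer in the Hamming ball of radius $k$ around it. For fixed $k$, states of this kind were studied in disordered magnets by Newman and Stein [12]. Hillar and Tran [13] store $2^{\Theta(\sqrt n)}$ states with non-negative couplings and a worst-case error tolerance of order $\sqrt n$.

Expander codes give exponentially many states that tolerate a constant fraction of errors [14], [15]. Those energies use inhibitory couplings or parity terms and are not submodular. The idea of using an auxiliary node for each local pattern comes from Chaudhuri and Fiete [14]. What is new in Definition 4 is a cut function that, for $r=3$, reaches the limit imposed by Theorem 1.

Golowich [6] showed that expanding checks of weight three force a relative distance close to $\frac12$. Sparser systems followed in [7], [8]. Proposition 4 needs more than distance, because the competing set may contain both literals of a position, or neither, and so need not describe any word.

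Finally, Polyanskii and Zhang [5] showed that the largest codes correcting a fraction $\frac14+\epsilon$ of Z-channel errors have $\Theta(\epsilon^{-3/2})$ words. The proof of Theorem 1 uses the simpler slicing argument that they also describe. Their sharper bound reduces the number of hierarchies to $O(\epsilon^{-3/2})$ for small $\epsilon$ and large $n$.

## Appendix B: Proofs

PROOF (THEOREM 1) By (4), the members of $\mathcal C_k$ of size at most $k$ form a hierarchy. Call the other members *large*. Two large members that are not nested satisfy (4), by Proposition 1 if they intersect and by their sizes if they do not.

Let $k\ge(\frac14+\epsilon)n$, and consider an antichain of large members. Divide it into $\lceil1/\epsilon\rceil$ classes so that sizes within a class differ by at most $\epsilon n$. Two sets in one class have Hamming distance

$$2\max\{|C\setminus C'|,|C'\setminus C|\}-\big||C|-|C'|\big|>(\tfrac12+\epsilon)n.$$

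Their $\pm1$ indicator vectors thus have inner product less than $-2\epsilon n$. If the class has $s$ members, the squared norm of the sum of these vectors is at most $sn-2\epsilon n\,s(s-1)$. Hence $s\le1+1/(2\epsilon)$. By Dilworth's theorem, the large members can be covered by at most $\lceil1/\epsilon\rceil(1+1/(2\epsilon))$ chains, and each chain is a hierarchy.

Now let $k\ge n/4$. Distinct large members of equal size have Hamming distance greater than $n/2$, so their vectors have negative inner product. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products. Summing over the sizes gives $|\mathcal C_k|\le(n-1)+n(n+1)$. ■

PROOF (PROPOSITION 2) List the sets as $C_1,C_2,\dots$ in non-decreasing order of size. Then (4) gives $|C_i\setminus C_j|>k$ for $i>j$. With $R:=2n+1$, define

$$f(S):=-\sum_{j:\,C_j\subseteq S}R^j,\qquad\alpha_j:=2R^{j-1}.$$

The indicator of $C_j\subseteq S$ is supermodular in $S$, so $f$ is submodular.

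Removing vertices from $C_j$ raises $f$ by at least $R^j>\alpha_jn$, which gives (2a) at $\alpha_j$. Adding at most $k$ vertices cannot cover any $C_i$ with $i>j$. It therefore lowers $f$ by at most $\sum_{i<j}R^i\le\alpha_j$, which gives (2b). ■

PROOF (PROPOSITION 3) Fix a power of two $\ell\ge8$ with $4/(\ell-1)\le\lambda$. Let $q:=\ell^2$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. We use two published facts.

- For every $\gamma\in\{\ell,\ell^2,\dots\}$, there is a function field over $\mathbb F_q$ of genus at most $\gamma$ with distinct rational places $Q_0,\dots,Q_L$, where $L:=(\ell-1)\gamma$ [16].
- For an integer $s\ge0$, let $\mathcal L(sQ_0)$ be the space of functions with pole order at most $s$ at $Q_0$ and no other poles. Its dimension lies between $s+1-\gamma$ and $s+1$, and each non-zero member has at most $s$ zeros [17, Chapter 1].

*A space of matrices.* Choose linearly independent $\phi_1,\dots,\phi_\gamma\in\mathcal L(2\gamma Q_0)$. For $1\le i\le L$, put

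$$u_i:=(\phi_1(Q_i),\dots,\phi_\gamma(Q_i))^{\top},\qquad U_i:=u_iu_i^{\top},$$

and let $\mathcal M$ be the $\mathbb F_q$-span of the matrices $U_i$.

The vectors $u_i$ span $\mathbb F_q^\gamma$, since a non-zero combination of the $\phi$'s has at most $2\gamma<L$ zeros. After a change of basis among the $\phi$'s, we may assume that the standard basis vectors occur among the $u_i$. Then $\mathcal M$ contains every diagonal matrix.

Let $\psi$ be a linear functional on $\mathcal M$. It is a linear combination of matrix entries, and products of two $\phi$'s lie in $\mathcal L(4\gamma Q_0)$. Hence some $\varphi\in\mathcal L(4\gamma Q_0)$ satisfies $\psi(U_i)=\varphi(Q_i)$ for all $i$. These values determine $\psi$, so

$$\dim\mathcal M\le4\gamma+1,\qquad\Pr_i[\psi(U_i)=0]\le\frac{4\gamma}L\le\lambda\quad\text{for }\psi\ne0.\tag{7}$$

*The system.* Let $X:=\mathcal M\times\mathbb F_q^*$. Include one check

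$$\{(M+t_sU_i,\ a_s):1\le s\le r\}\tag{8}$$

for each choice of $M\in\mathcal M$, of $i\in\{1,\dots,L\}$, of distinct $a_1,\dots,a_r\in\mathbb F_q^*$, and of $t_1,\dots,t_r\in\mathbb F_q$ such that

$$\sum_sa_s=0,\qquad\sum_sa_st_s=0.\tag{9}$$

Such choices exist: take $a_1,\dots,a_{r-1}$ independent over $\mathbb F_2$ and let $a_r$ be their sum. The number of checks is at most $q^{4\gamma+1}Lq^{2r-2}\le q^{6\gamma}$.

*Mixing.* Choose a check uniformly and fix $s\ne s'$. The $\mathbb F_2$-linear bijections of $\mathbb F_q$ permute the allowed tuples $(a_1,\dots,a_r)$, and they act transitively on ordered pairs of distinct non-zero elements. Hence $(a_s,a_{s'})$ is uniform over these pairs. Given all the $a$'s, the pair $(t_s,t_{s'})$ is uniform on $\mathbb F_q^2$, because (9) can be solved for a third $t$.

It follows that position $s$ of the check is uniform on $X$, and that position $s'$ is obtained from it by two independent moves.

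1) The matrix is increased by $tU_i$, with $t$ and $i$ uniform and independent. The characters $M\mapsto(-1)^{\operatorname{Tr}\psi(M)}$ form an eigenbasis of this walk, with eigenvalues $\Pr_i[\psi(U_i)=0]$. By (7), these lie in $[0,\lambda]$ for $\psi\ne0$.
2) The scalar is replaced by a uniformly chosen different element of $\mathbb F_q^*$. Every non-trivial eigenvalue of this walk is $-1/(q-2)$.

The product walk is symmetric, and its eigenvalues orthogonal to the constants are at most $\lambda$. Both positions therefore lie in $H$ with probability at most $h^2+\lambda h$. Summing over $s$, and over ordered pairs $s\ne s'$, gives (5).

*Codewords.* Let $\pi(M)$ be any $\mathbb F_q$-linear combination of the $2^\gamma$ principal minors of $M$, where the empty minor is $1$. Define

$$x_{(M,a)}:=\operatorname{Tr}(a\,\pi(M)).$$

Every principal submatrix of $U_i$ has rank at most one, so $\pi(M+tU_i)$ is an affine function of $t$. By (9), $\sum_sa_s\pi(M+t_sU_i)=0$. Thus $x$ is a codeword.

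On diagonal matrices, the principal minors are the distinct multilinear monomials, so they are linearly independent as functions on $\mathcal M$. The trace form is non-degenerate, so distinct functions $\pi$ give distinct words. There are therefore at least $2^{2^\gamma}$ codewords.

Finally, given a large $m$, take the largest admissible $\gamma$ with $q^{6\gamma}\le m$. Then $m<q^{6\ell\gamma}$, so $2^\gamma>m^{c'}$ for $c':=1/(6\ell\log_2q)$. ■

PROOF (THEOREM 2) Take $r=3$ for parts 1) and 2), and $r=4$ for part 3). In every case $k=(\frac1{2(r-1)}-\epsilon)n$. Apply Proposition 3 with $\lambda:=\epsilon$ and $m:=\lfloor n^{1/3}\rfloor$. For large $n$, there are at least $2^{n^c}$ codewords, where $c:=c'/4$. By (5), every position lies in a check, so $N\le4m$. The arcs of the base digraph have total weight at most $96m$. Put $\rho:=96m+1$.

*The blocks.* Replace each auxiliary node by a block of $2\rho+2$ vertices. This uses $O(m^2)=o(n)$ vertices. Distribute the remaining vertices as evenly as possible among $2N$ literal blocks, doing so in pairs when $r=4$. If $b$ is the smallest size of a literal block, then $2Nb=n-o(n)$. For large $n$, it follows that $b\ge2\rho+2$ and

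$$\frac kb<\Big(\frac1{r-1}-\lambda\Big)N.\tag{10}$$

For a codeword $x$, let $C_x$ be the union of the blocks of the nodes in $S_x$. These sets are distinct.

*Parts 1) and 3).* For $r=3$, replace each arc of weight $j$ by $j$ unit arcs between the corresponding blocks. For $r=4$, replace each edge by one edge between the corresponding blocks. Use each vertex as an end of at most one of these connections, which the block sizes allow.

Identify each block $K$ with the integers modulo $|K|$, and join vertices at cyclic distance between $1$ and $\rho$ in both directions. If a vertex $v$ receives no arc from another block, add an arc from $v+\lfloor|K|/2\rfloor$ to $v$. This arc is new, since $\lfloor|K|/2\rfloor>\rho$. The digraph is unweighted, and every in-degree equals $d:=2\rho+1$. By (1),

$$f_{\beta d}=g\qquad\text{for every }\beta\in[0,1].$$

For $r=4$, all blocks have even size and all nodes of the base graph have even degree. We attach the edges between blocks to antipodal pairs of vertices in each block. The added arcs then come in opposite pairs, so the graph is undirected and regular.

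Say that a set *splits* a block if it contains some but not all of its vertices. The function $g$ has two properties.

(a) On a union of blocks, it equals the value of $g_0$ on the corresponding nodes.

(b) If a set splits a block, then including the whole block and excluding the whole block both strictly decrease it.

Property (a) is immediate. For (b), choose $v$ in the block so that $v$ is outside the set and $v+1$ is inside. The arc $v\to v+1$ and the paths $v\to v+s\to v+1$ for $2\le s\le\rho$ are arc-disjoint, and each contains an arc entering the set. Either operation thus saves at least $\rho$ arcs inside the block, while fewer than $\rho$ arcs join the block to other blocks.

Now let $A\supsetneq C_x$ with $|A\setminus C_x|\le k$. Exclude every block that $A$ splits, and call the result $A'$. Then $C_x\subseteq A'\subseteq A$. By (b), $g(A)\ge g(A')$, strictly if $A'\ne A$. The set $A'$ has at most $k/b$ more literal blocks than $C_x$. By (a), (10) and Proposition 4, $g(A')\ge g(C_x)$, strictly if $A'\ne C_x$. At least one of these inequalities is strict, so $g(A)>g(C_x)$.

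For $B\subsetneq C_x$ with $|C_x\setminus B|\le k$, include every split block instead. The same argument gives $g(B)>g(C_x)$. Hence $C_x$ is $k$-stable at $\beta d$, and it is a web community by (3).

*Part 2).* Use the blocks for $r=3$ and keep only the arcs between blocks. Let $g_1$ be their incut function, and let $\delta_i\in\{-1,0,1\}$ be the in-degree minus the out-degree of $i$ in these arcs. Replace each of these arcs by an undirected edge of weight $1$. The number of such edges leaving a set $C$ is $2g_1(C)-\sum_{i\in C}\delta_i$.

Put $\theta_i:=\delta_i+\beta|\delta_i|\in[-1,2]$, and let $\bar\theta_K$ be its average over a block $K$. Set

$$\alpha:=6n,\qquad\omega_K:=\frac{\alpha-\bar\theta_K}\beta\ge6n-2.$$

Turn each block $K$ into a clique with edges of weight $\omega_K/(|K|-1)$. Then $d_i=\omega_K+|\delta_i|$ for $i\in K$. Writing $g_2$ for the cut function of the cliques, (1) becomes

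$$f_\alpha(C)=2g_1(C)+g_2(C)+\sum_K\sum_{i\in C\cap K}(\bar\theta_K-\theta_i).$$

On a union of blocks the last two terms vanish, so $f_\alpha/2$ has property (a). A split block $K$ contributes at least $\omega_K>5n$ to $g_2$. Including or excluding it changes the other two terms by at most $2|K|+3|K|\le5n$, so (b) holds too. The argument above now shows that every $C_x$ is $k$-stable at $\alpha$, with strict inequalities.

Finally, each member of $C_x$ has weight $\omega_K>1$ to the rest of its block $K$, and weight at most $1$ to other blocks. Thus $C_x$ is a web community. ■

PROOF (COROLLARY 1) The three bounds follow from Theorems 1 and 2, since $\mathcal C_k$ grows as $k$ decreases.

For the last claim, choose $\epsilon\in(0,\frac16)$ with $k=(\frac14-\epsilon)n\ge\tau n$. The sets $C_x$ of part 1) are stable at the same $\alpha$ and have at least $Nb>k$ vertices. No one of them contains another, because each has exactly one literal block per position. For $x\ne y$, both $|C_x\setminus C_y|$ and $|C_y\setminus C_x|$ therefore exceed $k$, by Proposition 1 if the sets intersect and by their sizes otherwise. Their Hamming distance exceeds $2k$, so no set is within distance $\tau n$ of both. ■

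## Appendix C: Detailed calculations

We derive the table in the proof of Proposition 4. Every arc of the base digraph joins a literal and an auxiliary node. Once the literals of $S$ are fixed, the auxiliary nodes can therefore be placed independently. If $j$ literals of its pattern lie in $S$, an auxiliary node contributes the following amounts to $g_0(S)$.

| Pattern | Node outside $S$ | Node inside $S$ | Minimum for $j=0,\dots,r$ |
|---|---|---|---|
| $r=3$, even | $j$ | $3(3-j)$ | $0,1,2,0$ |
| $r=3$, odd | $3j$ | $3-j$ | $0,2,1,0$ |
| $r=4$, odd | $j$ | $4-j$ | $0,1,2,1,0$ |

First let $z=0$, and recall that $x$ is even on the check.

- For $r=3$, the even patterns have $j=3,1,1,1$ and the odd patterns have $j=2,2,2,0$. The total is $6$.
- For $r=4$, all eight odd patterns have $j\in\{1,3\}$. The total is $8$.

No auxiliary node is tied in these cases, so $S_x$ is well defined.

Now let $z\ge1$. Each assignment to the $r-z$ undisturbed positions extends to exactly $2^{z-1}$ patterns of each parity. Suppose the assignment agrees with $x$ in $u$ positions. Then these patterns have $j=u$ if $S\subseteq S_x$, and $j=u+z$ if $S\supseteq S_x$.

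Let $\kappa(j)$ be the sum of the minima in the rows of the table for the given $r$. Thus $\kappa=(0,3,3,0)$ for $r=3$ and $\kappa=(0,1,2,1,0)$ for $r=4$. Since $\kappa(j)=\kappa(r-j)$, the substitution $u\mapsto r-z-u$ shows that subsets and supersets give the same total,

$$2^{z-1}\sum_{u=0}^{r-z}\binom{r-z}{u}\kappa(u).$$

This equals $9,6,0$ for $r=3$ and $z=1,2,3$. It equals $10,8,4,0$ for $r=4$ and $z=1,2,3,4$.
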